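\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ut}{\mathscr{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\overline{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{When the Order of Commitment Does Not Matter:\\ A Perfect Graph Theorem for Block Signalling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender with an additive utility observes a block of symbols from an alphabet of size $q$, and a receiver wants to recover as many blocks as possible without error. The channel is noiseless and strategies are deterministic. Deori and Kulkarni showed that the receiver recovers at least as much when it follows as when it leads, and interpreted this inequality as weak duality. We determine when strong duality holds at large blocklength on every sub-alphabet, and call such utilities \emph{perfect}. An arbitrary real utility is perfect if and only if an associated graph is perfect, every cyclic misreport within an independent set hurts the sender, and no cyclic misreport within a clique does. For a perfect utility, the growth rates under both orders of commitment equal the independence number of the graph. For every other utility there is a sub-alphabet on which the two rates differ by a factor of at least $1+\varepsilon_q$, where $\varepsilon_q>0$ depends only on $q$. The main step is a rigidity theorem for zero-error codes whose rate is close to the Lov\'asz bound of an odd cycle or its complement. We also compute both rates for every utility on three symbols.
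\end{abstract}

\section{Introduction}

A party that needs information from a self-interested source can proceed in two ways. It can announce how each report will be interpreted and let the source respond; this is \emph{screening}. Or it can let the source commit to a reporting policy and then draw its own conclusions; this is \emph{signalling}. The two arrangements differ only in who commits first, but they can reveal very different amounts of information.

Deori and Kulkarni~\cite{DK22} compared them for a receiver that counts the source symbols it recovers without error. They proved that the receiver never loses by following. They also observed that for symmetric utilities the two counts are the values of a primal-dual pair of integer programs. They left two tasks for future work: to understand this duality, and to carry the theory to large blocklength.

This paper treats the two tasks together. Block coding helps both leaders, so it moves the two counts towards each other. We ask when it makes them meet. A general formula for the two limits is not known; the screening limit alone contains the Shannon capacity of graphs~\cite{VK}. We therefore follow the theory of perfect graphs and ask for equality on every sub-alphabet. This question turns out to have a complete answer that can be read off the single-letter utility.

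\subsection{Main findings}

Let $\ut(y,x)$ be the utility of the sender when the symbol $x$ is recovered as $y$, normalized so that $\ut(x,x)=0$. Utilities add across the block. Let $\Inf(\ut)$ be the growth rate of the least number of blocks recovered in an equilibrium when the receiver follows. Let $\Xi(\ut)$ be the growth rate of the number it can guarantee when it leads. Then $\Xi(\ut)\le\Inf(\ut)$. We call $\ut$ \emph{perfect} if equality holds for the restriction of $\ut$ to every sub-alphabet.

Join two distinct symbols $x,y$ when $\ut(y,x)+\ut(x,y)\ge0$, and call the result the \emph{swap graph} $G$. The \emph{gain} of a cycle of symbols is the total utility obtained when each symbol is recovered as the next one. Our main result, Theorem~\ref{thm:main}, is that $\ut$ is perfect if and only if
\begin{itemize}
\item[(P1)] $G$ is a perfect graph;
\item[(P2)] every cycle contained in an independent set of $G$ has negative gain;
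\item[(P3)] every cycle contained in a clique of $G$ has nonnegative gain.
\end{itemize}
The utility need not be symmetric, rational or generic.

The theorem is also a dichotomy. If (P1)--(P3) hold, both rates equal the independence number $\alpha(G)$, and the two counts agree up to a polynomial factor on every type class. If one of the conditions fails, then $\Inf\ge(1+\varepsilon_q)\,\Xi$ on some sub-alphabet, where $\varepsilon_q>0$ depends only on the alphabet size $q$. So on a given alphabet a utility cannot be arbitrarily close to perfect without being perfect. Our proof does not give an explicit value of $\varepsilon_q$.

The hard part is the necessity of (P1), and the pentagon shows why. When $G=C_5$, the Lov\'asz bound gives $\Xi\le\sqrt5\le\Inf$. Some utilities with this swap graph have $\Xi=\sqrt5$, and others have $\Inf=\sqrt5$. Hence separate bounds on the two rates in terms of $G$ cannot establish a gap. We have to show that no single utility attains both values. We do this through a rigidity theorem, Theorem~\ref{thm:rigid}. It says that in a zero-error code close to the Lov\'asz bound of an odd hole or antihole, an additive utility with nonnegative average cannot be strictly negative on all pairs of distinct codewords.

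As applications, we find both rates for all ternary utilities and for all senders with strictly supermodular preferences around an arbitrary ideal point. We also show that perfection can be tested in polynomial time for symmetric utilities and is coNP-complete in general.

\subsection{Related Work}

Strategic information transmission was introduced by Crawford and Sobel~\cite{CS}. Commitment by the sender is the subject of Bayesian persuasion~\cite{KG}, whose block version was studied by Le Treust and Tomala~\cite{LT}. We use the zero-error model of~\cite{DK22}; its randomized one-shot version is treated in~\cite{DK24}.

The rate $\Xi$ is the information extraction capacity of Vora and Kulkarni~\cite{VK}. They introduced the graph that we call the swap graph and bounded $\Xi$ above by its Shannon capacity. They gave a lower bound through permutations of the alphabet, and evaluated $\Xi$ for symmetric utilities whose graph is perfect. Condition (P2) is a strict form of Rochet's cyclic monotonicity~\cite{Rochet}, and its use on long blocks is the linking idea of Jackson and Sonnenschein~\cite{JS}. The sufficiency half of our theorem combines these ideas with the entropy splitting theorem of~\cite{CKLMS}. Our contribution is the converse and the uniform gap.

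The closest earlier result concerns one special utility for each graph, equal to $0$ on edges and $-1$ on non-edges. For this utility $\Xi$ is the Shannon capacity and $\Inf$ is the fractional clique cover number. Marton~\cite{Marton} proved that their versions within a type agree for all types exactly when the graph is perfect. That argument separates the Lov\'asz bound~\cite{Lovasz} from the fractional cover. It does not extend to general utilities, for which $\Inf$ can be as small as the Lov\'asz bound.

The necessity of (P2) and (P3) rests on the Sperner capacity bound of~\cite{CFGLS,Blokhuis,Alon}. For (P1) we need to find large zero submatrices in integer matrices of low rank. This problem arises in work on the log-rank conjecture~\cite{Lovett}, where Rothvoss~\cite{Rothvoss} used an ellipsoid to obtain a Euclidean factorization. Hunter, Milojevi\'c, Sudakov and Tomon~\cite{HMST} find constant submatrices of relative size $2^{-O(m\sqrt r)}$ in matrices of rank $r$ with entries in $\{0,\dots,m\}$. We need $m$ to be proportional to $r$. We reach that range by combining Pisier's regular ellipsoids~\cite{Pisier} with a dimension count in the style of Frankl and Wilson~\cite{FW}.

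Section~\ref{sec:form} sets up the two block games. Section~\ref{sec:link} studies the role of cycles, and Section~\ref{sec:rigid} proves the rigidity theorem. Section~\ref{sec:main} contains the characterization and its applications, and Section~\ref{sec:conc} concludes.

\section{Problem formulation and background}\label{sec:form}

\subsection{Problem Formulation}

Fix an alphabet $\X=\{0,\dots,q-1\}$ and a utility $\ut:\X\times\X\to\R$. Subtracting $\ut(x,x)$ from $\ut(\cdot,x)$ changes no preference, so we assume $\ut(x,x)=0$. For any $q\times q$ matrix $F$ and words $x,y\in\X^n$, write
\[
F_n(y,x)=\sum_{i=1}^nF(y_i,x_i).
\]
The sender observes $x\in\X^n$ and transmits $s(x)\in\X^n$, which the receiver decodes as $g(s(x))$. The sender obtains $\ut_n(g(s(x)),x)$. The receiver maximizes the number of words with $g(s(x))=x$.

\subsubsection{Receiver as the follower}
The sender commits to $s$ and the receiver plays a best response. In equilibrium, $s$ maximizes for every $x$ the sender's worst utility over these best responses. The \emph{informativeness} $\Inf_n(\ut)$ is the least number of words recovered in an equilibrium.

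\subsubsection{Receiver as the leader}
The receiver commits to $g$, and may decode some signals to a penalty symbol of utility $-\infty$. The sender plays a best response, with ties broken against the receiver. We write $\Xi_n(\ut)$ for the largest number of recovered words that the receiver can guarantee.

\subsection{Prior results}

\begin{definition}[Truthful and poolable sets]
A set $A\subseteq\X^n$ is \emph{truthful} if $\ut_n(y,x)<0$ for all distinct $x,y\in A$. It is \emph{poolable} if $\ut_n(y,x)\ge0$ for all $x,y\in A$. For $T\subseteq\X^n$, let $\Xi[T]$ be the largest size of a truthful subset of $T$, and let $\Inf[T]$ be the least number of poolable sets that cover $T$.
\end{definition}

In the language of~\cite{DK22}, truthful sets are the independent sets of the weak sender graph, and poolable sets are the cliques of the strong sender graph. The first identity below is from~\cite{VK}. The second is the main theorem of~\cite{DK22}, applied to the alphabet $\X^n$.

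\begin{theorem}[Equilibrium counts]
$\Xi_n(\ut)=\Xi[\X^n]$ and $\Inf_n(\ut)=\Inf[\X^n]$.
\end{theorem}

A truthful set and a poolable set share at most one word, so $\Xi[T]\le\Inf[T]$. Both properties are preserved by Cartesian products. By Fekete's lemma the limits
\[
\Xi(\ut)=\lim_{n\to\infty}\Xi_n(\ut)^{1/n},\qquad \Inf(\ut)=\lim_{n\to\infty}\Inf_n(\ut)^{1/n}
\]
exist, and $1\le\Xi(\ut)\le\Inf(\ut)$.

\begin{definition}[Perfect utility]
For nonempty $Y\subseteq\X$, let $\ut_Y$ be the restriction of $\ut$ to $Y\times Y$. The utility $\ut$ is \emph{perfect} if $\Xi(\ut_Y)=\Inf(\ut_Y)$ for every such $Y$.
\end{definition}

Logarithms are natural, $H$ denotes entropy, $D$ denotes relative entropy, and $|v|$ is the Euclidean norm of a vector $v$. The \emph{type} of a word is its empirical distribution. There are at most $(n+1)^q$ type classes in $\X^n$, and the class of a type $P$ has at least $(n+1)^{-q}e^{nH(P)}$ words.

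A graph is \emph{perfect} if every induced subgraph has independence number equal to its clique cover number. An \emph{odd hole} is a cycle graph $C_k$ with $k\ge5$ odd, and an \emph{odd antihole} is its complement. The \emph{graph entropy} $H(G,P)$ is the minimum of $\sum_aP(a)\log(1/\Pr[a\in Y])$ over all random independent sets $Y$ of $G$. We use three known theorems.

\begin{theorem}[Strong perfect graph theorem~\cite{CRST}]\label{thm:spgt}
A graph is perfect if and only if it has no induced odd hole and no induced odd antihole.
\end{theorem}

\begin{theorem}[Entropy splitting~\cite{CKLMS}]\label{thm:split}
If $G$ is perfect, then $H(G,P)+H(\Gc,P)=H(P)$ for every distribution $P$ on its vertices.
\end{theorem}

\begin{theorem}[Regular ellipsoids~\cite{Pisier}]\label{thm:pisier}
There is an absolute constant $C_0$ with the following property. Every origin-symmetric convex body in $\R^r$ has an invertible linear image $K$ such that, for all $t\ge1$, each of $K$ and its polar $K^\circ$ can be covered by at most $e^{C_0r/t}$ Euclidean balls of radius $t$.
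\end{theorem}

\section{Cyclic misreports in the block game}\label{sec:link}

This section shows that (P1)--(P3) make the two rates equal, and that (P2) and (P3) are necessary.

\begin{definition}[Swap graph and cycles]
The \emph{swap graph} $G$ of $\ut$ has vertex set $\X$, and distinct $a,b$ are adjacent if $\ut(a,b)+\ut(b,a)\ge0$. A \emph{cycle} is a sequence $(a_1,\dots,a_k)$ of $k\ge2$ distinct symbols; it need not follow edges of $G$. Its \emph{gain} is $\sum_{j=1}^k\ut(a_{j+1},a_j)$, where $a_{k+1}=a_1$.
\end{definition}

Cycles of length two satisfy (P2) and (P3) by definition. Put $Q_n=(n+1)^{q2^q}$.

\subsection{Utilities with equal rates}

\begin{lemma}[Linking]\label{lem:box}
Let $Y_1,\dots,Y_n\subseteq\X$. If all cycles contained in any $Y_i$ have negative gain, then $Y_1\times\dots\times Y_n$ is a union of at most $Q_n$ truthful sets. If they all have nonnegative gain, then it is a union of at most $Q_n$ poolable sets.
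\end{lemma}

\begin{proof}
Classify the words $x$ of the product by the numbers $|\{i:Y_i=Y,\ x_i=a\}|$, for $Y\subseteq\X$ and $a\in\X$. There are at most $Q_n$ classes. Let $x,y$ lie in one class and fix $Y$. Draw an arc $x_i\to y_i$ for each $i$ with $Y_i=Y$ and $x_i\ne y_i$. Every symbol has equal in-degree and out-degree, so the arcs decompose into cycles contained in $Y$. Hence $\ut_n(y,x)$ is a sum of gains of such cycles, and the sum is nonempty if $x\ne y$.
\end{proof}

We also use a standard covering fact. Suppose a random set contains each point of a finite set $T$ with probability at least $p$. Then $\lceil(1+\log|T|)/p\rceil$ independent copies miss fewer than one point in expectation. So $T$ is covered by at most $(2+\log|T|)/p$ realizations.

\begin{proposition}[Common value of the two rates]\label{prop:suff}
Suppose that {\rm(P1)--(P3)} hold. Then $\Xi(\ut)=\Inf(\ut)=\alpha(G)$. Moreover, every type class $T\subseteq\X^n$, with type $P$, satisfies
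\[
\frac{e^{nH(\Gc,P)}}{(n+1)^qQ_n}\ \le\ \Xi[T]\ \le\ \Inf[T]\ \le\ (2+n\log q)\,Q_n\,e^{nH(\Gc,P)} .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:box}, applied to the $n$th power of a largest independent set, gives $\Xi_n\ge\alpha(G)^n/Q_n$. By (P1), $\X^n$ is covered by $\alpha(G)^n$ products of cliques, so $\Inf_n\le Q_n\alpha(G)^n$. This proves the first claim.

Let $Y_1,\dots,Y_n$ be independent copies of a random independent set attaining $H(G,P)$. Each word of $T$ lies in $\prod_iY_i$ with probability $e^{-nH(G,P)}$. So some realization contains at least $|T|e^{-nH(G,P)}$ words of $T$. By Lemma~\ref{lem:box} and Theorem~\ref{thm:split},
\[
\Xi[T]\ \ge\ \frac{|T|e^{-nH(G,P)}}{Q_n}\ \ge\ \frac{e^{nH(\Gc,P)}}{(n+1)^qQ_n}.
\]
The same argument with cliques gives a poolable $B\subseteq T$ with $|B|\ge|T|e^{-nH(\Gc,P)}/Q_n$. The image of $B$ under a uniformly random permutation of the coordinates is poolable, and contains each word of $T$ with probability $|B|/|T|$. The covering fact gives the upper bound.
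\end{proof}

\subsection{Two cyclic obstructions}

The next bound is due to~\cite{CFGLS,Blokhuis} for $k=3$ and to~\cite{Alon} in general. We include its short proof.

\begin{lemma}[Sperner bound]\label{lem:sperner}
Let $k\ge3$. If $A\subseteq\Z_k^n$ has no distinct elements $x,y$ with $y-x\in\{0,1\}^n$, then $|A|\le(k-1)^n$.
\end{lemma}

\begin{proof}
Represent $\Z_k$ by the real numbers $0,\dots,k-1$. Let $f_a$ be the monic polynomial of degree $k-2$ whose roots are the symbols other than $a$ and $a+1$. The matrix $(f_a(b))_{a,b}$ has rank at most $k-1$. Its $n$th tensor power, restricted to $A\times A$, is diagonal with nonzero diagonal entries.
\end{proof}

\begin{proposition}[Rates on a shortest offending cycle]\label{prop:cyc}
Let $Y$ be the set of symbols of a shortest cycle violating {\rm(P2)}, or of a shortest cycle violating {\rm(P3)}. Put $k=|Y|\ge3$.
\begin{enumerate}
\item In the first case, $\Xi(\ut_Y)=k-1$ and $\Inf(\ut_Y)=k$.
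\item In the second case, $\Xi(\ut_Y)=1$ and $\Inf(\ut_Y)=k/(k-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Label $Y$ by $\Z_k$ along the cycle. Suppose that distinct $x,y\in Y^n$ have the same type and $y-x\in\{0,1\}^n$. Then all the moves $a\to a+1$ occur equally often. So $\ut_n(y,x)$ is a positive multiple of the gain of the cycle.

\emph{Proof of 1.} The gain is nonnegative, so a truthful set contains no such pair. By Lemma~\ref{lem:sperner} it has at most $(k-1)^n$ words of each type. Thus $\Xi(\ut_Y)\le k-1$. By minimality, all cycles within any $k-1$ symbols of $Y$ have negative gain, and Lemma~\ref{lem:box} gives equality. Since $Y$ is independent, $\ut_n(x,y)+\ut_n(y,x)<0$ for distinct $x,y\in Y^n$. So poolable sets have at most one word, and $\Inf(\ut_Y)=k$.

\emph{Proof of 2.} Since $Y$ is a clique, $\ut_n(x,y)+\ut_n(y,x)\ge0$ on $Y^n$, and so $\Xi(\ut_Y)=1$. The gain is negative, so a poolable set has at most $(k-1)^n$ words of each type. Thus $\Inf(\ut_Y)\ge k/(k-1)$. For the reverse inequality, take $z\in Y^n$ uniformly at random. The product $\prod_i(Y\setminus\{z_i\})$ contains any given word with probability $(1-1/k)^n$. By minimality and Lemma~\ref{lem:box}, it is a union of at most $Q_n$ poolable sets. The covering fact completes the proof.
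\end{proof}

\section{Rigidity of codes near the Lov\'asz bound}\label{sec:rigid}

Throughout this section $q\ge5$ is odd, $\X=\Z_q$, and $G$ is $C_q$ or its complement. With $\gamma=\cos(\pi/q)$, the Lov\'asz numbers of these graphs are
\[
\vartheta(C_q)=\frac{q\gamma}{1+\gamma},\qquad \vartheta(\overline{C_q})=\frac{1+\gamma}{\gamma}.
\]
Both exceed $1$, and their product is $q$. A set $A\subseteq\X^n$ is a \emph{$G$-code} if any two distinct words of $A$ have a coordinate in which their symbols are distinct and nonadjacent. We write $u$ for the uniform distribution on $\X$, and $\Sym$ for the space of real symmetric $q\times q$ matrices with zero diagonal.

We want to rule out a nearly optimal $G$-code on which some $S\in\Sym$ of nonnegative average is strictly negative. There are three steps. First, the coordinates of such a code are nearly uniform, and remain so under mild reweighting. Second, this turns the one-sided bound $S_n\le0$ into the two-sided bound $|S_n|=o(n)$ on half of the code. Third, integrality turns $|S_n|=o(n)$ into $S_n=0$ on a large subcode.

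\subsection{Stability of the Lov\'asz bound}

\begin{lemma}[Nearly uniform coordinates]\label{lem:stab}
There is a constant $L=L(G)$ with the following property. If $\nu$ is a distribution on a $G$-code in $\X^n$, with coordinate marginals $\nu_1,\dots,\nu_n$, then
\[
\sum_{i=1}^n|\nu_i-u|^2\ \le\ L\big(n\log\vartheta(G)-H(\nu)\big).
\]
In particular, a $G$-code has at most $\vartheta(G)^n$ words.
\end{lemma}

\begin{proof}
Write $\vartheta=\vartheta(G)$ and let $J$ be the all-ones matrix. Call a real symmetric $q\times q$ matrix $K$ \emph{admissible} if $K\succeq J$ and $K_{ab}=0$ for all distinct nonadjacent $a,b$.

We first recall the entropy form of the Lov\'asz bound~\cite{Lovasz,Marton}. Let $K^1,\dots,K^n$ be admissible. Then $\bigotimes_iK^i\succeq J^{\otimes n}$. On a $G$-code $A$ the left side is diagonal, with entries $k(x)=\prod_iK^i_{x_ix_i}\ge1$. Testing the inequality on the vector $(1/k(x))_{x\in A}$ gives $\sum_{x\in A}1/k(x)\le1$. By Gibbs' inequality,
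\[
H(\nu)\le\sum_{i=1}^n\sum_a\nu_i(a)\log K^i_{aa}.
\]
It therefore suffices to find, for each distribution $P$ on $\X$, an admissible $K$ with
\begin{equation}\label{eq:goal}
\sum_aP(a)\log K_{aa}\le\log\vartheta-|P-u|^2/L .
\end{equation}

Let $\zeta=e^{\mathrm{i}\pi(q-1)/q}$. This is a primitive $q$th root of unity with real part $-\gamma$. We define a circulant matrix $K^0$ with diagonal $\vartheta$, and put $M=K^0-J$.
\begin{itemize}
\item If $G=C_q$, let $K^0$ equal $\vartheta/(2\gamma)$ on edges and $0$ on non-edges. Its eigenvalues are $\vartheta(1+\cos(2\pi j/q)/\gamma)\ge0$, and the one for $j=0$ is $q$. So $M\succeq0$, and the complexified kernel of $M$ is spanned by the vectors $(\zeta^{ja})_a$ with $j\in\{-1,0,1\}$.
\item If $G=\overline{C_q}$, let $K^0_{ab}=1+\operatorname{Re}(\zeta^{a-b})/\gamma$. This vanishes when $a-b=\pm1$. Again $M\succeq0$, and the complexified range of $M$ contains $(\zeta^a)_a$.
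\end{itemize}
In both cases $K^0$ is admissible.

\emph{Claim.} If $Z$ is real symmetric, $MZ=0$, and $Z$ vanishes on the edges of $G$, then the diagonal of $Z$ is constant.

For $G=C_q$, write $Z_{ab}=\sum_{j,l\in\{-1,0,1\}}z_{jl}\zeta^{ja+lb}$ with $z_{jl}=z_{lj}$. Then
\[
0=Z_{a,a+1}=\sum_{j,l}z_{jl}\,\zeta^l\,\zeta^{(j+l)a}\qquad\text{for all }a.
\]
Since $q\ge5$, the five characters $a\mapsto\zeta^{ha}$ with $|h|\le2$ are linearly independent. The terms with $h=\pm2$ give $z_{1,1}=z_{-1,-1}=0$. Those with $h=\pm1$ give $z_{0,\pm1}(1+\zeta^{\pm1})=0$. So only terms with $j+l=0$ remain, and $Z_{aa}$ is constant.

For $G=\overline{C_q}$, the matrix $Z$ annihilates $(\zeta^b)_b$. Hence $Z_{aa}+\zeta Z_{a,a+1}+\zeta^{-1}Z_{a,a-1}=0$. The imaginary parts show that all entries $Z_{a,a+1}$ are equal, and the real parts then show that $Z_{aa}$ is constant. This proves the claim.

Let $\Pi$ be the orthogonal projection onto $\ker M$. Work in the space of symmetric matrices $Z$ with $Z=\Pi Z\Pi$, under the trace inner product. The matrices in the claim form the orthogonal complement of the subspace
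\[
\{\Pi E\Pi:\ E\text{ symmetric and supported on the edges of }G\}.
\]
If $d\in\R^q$ has sum zero, the claim shows that $\Pi\diag(d)\Pi$ is orthogonal to all of them. So it lies in this subspace. We can therefore choose, linearly in $d$, a symmetric matrix $\Delta$ that has diagonal $d$, vanishes on non-edges, and satisfies $\Pi\Delta\Pi=0$. By linearity its operator norm is at most $c_1|d|$, where $c_1$ depends only on $G$.

Let $\lambda$ be the least positive eigenvalue of $M$. For $\xi\in\R^q$ put $\xi'=\xi-\Pi\xi$. Then $\xi^\top\Delta\xi=\xi'^\top\Delta(\xi+\Pi\xi)$, and so
\[
\xi^\top(M+\Delta)\xi\ \ge\ \lambda|\xi'|^2-2c_1|d|\,|\xi'|\,|\xi|\ \ge\ -c\,|d|^2|\xi|^2,\qquad c=c_1^2/\lambda .
\]
Hence $K=K^0+\Delta+c|d|^2I$ is admissible, and $\log K_{aa}\le\log\vartheta+(d_a+c|d|^2)/\vartheta$. The choice $d=-(P-u)/(2c)$ gives~\eqref{eq:goal} with $L=4c\vartheta$.
\end{proof}

\subsection{From a one-sided bound to a two-sided bound}

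If a set of vectors is symmetric about the origin, an upper bound on a linear functional is also a lower bound. The next lemma obtains an averaged form of this conclusion without symmetry, assuming only that the mean is near zero and hard to move. We couple the vectors to a Gaussian and reflect the Gaussian. The coupling is the one used in entropic optimal transport~\cite{Leonard}.

\begin{lemma}[Reflection]\label{lem:refl}
For all $L,\eta>0$ there is $\delta>0$ with the following property, for every dimension $N$. Let $\mu$ be the uniform distribution on a finite set $A$, and let $v,w:A\to\R^N$ satisfy $|v|,|w|\le\sqrt N$. Suppose that
\begin{itemize}
\item[(i)] $|\E_\nu v|^2\le L\,D(\nu\|\mu)+\delta N$ for every distribution $\nu$ on $A$;
\item[(ii)] $\ip{w(x)}{v(x')}\le\delta N$ for all $x,x'\in A$.
\end{itemize}
Then $\E_{x\sim\mu}\ip{w(x)}{v(x)}\ge-\eta N$.
\end{lemma}

\begin{proof}
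Fix $\beta,\tau,\rho\in(0,1)$, to be chosen at the end. Let $g$ be a standard Gaussian vector in $\R^N$. An expectation without a subscript is over the Gaussian variables.

\emph{Step 1: the coupling.} For $\varphi:A\to\R$ with $\E_\mu\varphi=0$, put
\[
Z(g)=\sum_x\mu(x)e^{\varphi(x)+\beta\ip{g}{v(x)}},\qquad
\nu_g(x)=\frac{\mu(x)e^{\varphi(x)+\beta\ip{g}{v(x)}}}{Z(g)} .
\]
The function $\varphi\mapsto\E\log Z(g)$ is continuously differentiable, with gradient $\E\nu_g$. It is at least $\max_x(\varphi(x)+\log\mu(x))$, so it attains a minimum on the hyperplane $\E_\mu\varphi=0$. Fix a minimizer. There the gradient is a multiple of $\mu$, and hence $\E\nu_g=\mu$.

Put $\bar v(g)=\E_{\nu_g}v$ and $\bar w(g)=\E_{\nu_g}w$. Jensen's inequality gives $\E\log Z(g)\ge0$. Therefore
\[
\E D(\nu_g\|\mu)=\beta\,\E\ip{g}{\bar v(g)}-\E\log Z(g)\le\beta N .
\]
Applying (i) to $\mu$ and to $\nu_g$, we obtain
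\begin{equation}\label{eq:means}
|\E\bar v|^2\le\delta N,\qquad \E|\bar v|^2\le(L\beta+\delta)N .
\end{equation}
Define the matrices
\[
\Sigma=\E\,\E_{\nu_g}\big[(v-\bar v)(v-\bar v)^\top\big],\qquad
\Gamma=\E\,\E_{\nu_g}\big[w\,(v-\bar v)^\top\big].
\]
By~\eqref{eq:means},
\begin{equation}\label{eq:trace}
\E_\mu\ip{w}{v}=\tr\Gamma+\E\ip{\bar w}{\bar v}\ \ge\ \tr\Gamma-\sqrt{L\beta+\delta}\;N .
\end{equation}

\emph{Step 2: reflecting the Gaussian.} The Jacobians of $\bar v$ and $\bar w$ are bounded, with expectations $\beta\Sigma$ and $\beta\Gamma$. By Gaussian integration by parts, the degree-one parts of their Hermite expansions are $\beta\Sigma g$ and $\beta\Gamma g$.

Let $R=\tau(\Sigma+\tau I)^{-1}$, whose eigenvalues $R_1,\dots,R_N$ lie in $(0,1]$. With $g''$ an independent copy of $g$, put
\[
g'=-\rho Rg+(I-\rho^2R^2)^{1/2}g''.
\]
This is again standard Gaussian. In an orthonormal eigenbasis of $R$, the normalized Hermite products $h_a$ satisfy
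\[
\E[h_a(g)h_b(g')]=\mathbf 1_{a=b}\prod_j(-\rho R_j)^{a_j}.
\]
Expand $\E\ip{\bar w(g)}{\bar v(g')}$ by degree. Degree zero contributes at least $-\sqrt\delta\,N$, by~\eqref{eq:means}. Degree one contributes $-\rho\beta^2\tr(\Gamma^\top\Sigma R)$. By Cauchy--Schwarz and Parseval, the higher degrees contribute at most $\rho^2N$ in absolute value. By (ii), the total is at most $\delta N$. Since $\Sigma R=\tau(I-R)$, we get
\begin{equation}\label{eq:lin}
\tr\Gamma-\tr(\Gamma^\top R)\ \ge\ -\frac{\delta+\sqrt\delta+\rho^2}{\rho\beta^2\tau}\,N .
\end{equation}

\emph{Step 3: the remaining trace.} Every eigenvalue of $R\Sigma R$ has the form $\tau^2\sigma/(\sigma+\tau)^2$ with $\sigma\ge0$, and so is at most $\tau$. Hence
\[
|\tr(\Gamma^\top R)|=\big|\E\,\E_{\nu_g}\ip{w}{R(v-\bar v)}\big|\le\sqrt{N\tr(R\Sigma R)}\le\sqrt\tau\,N .
\]
Together with~\eqref{eq:trace} and~\eqref{eq:lin}, this gives
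\[
\frac1N\,\E_\mu\ip{w}{v}\ \ge\ -\sqrt{L\beta+\delta}-\sqrt\tau-\frac{\rho}{\beta^2\tau}-\frac{\delta+\sqrt\delta}{\rho\beta^2\tau}.
\]
Choose $\beta$ and $\tau$ small, then $\rho$, and finally $\delta$, so that the right side is at least $-\eta$. These choices depend only on $L$ and $\eta$.
\end{proof}

\subsection{From small entries to zero entries}

\begin{lemma}[Zero submatrices]\label{lem:zero}
There are absolute constants $\epsilon_0\in(0,1/2)$ and $C$ with the following property. Let $M$ be an integer matrix indexed by $A\times A$, where $A$ is finite. Suppose that $M$ has zero diagonal, rank at most $r$, and entries at most $\epsilon r$ in absolute value, where $0<\epsilon\le\epsilon_0$. Then $M$ vanishes on $A'\times A'$ for some $A'\subseteq A$ with
\[
|A'|\ \ge\ e^{-C\epsilon^{1/6}r}\,|A| .
\]
\end{lemma}

\begin{proof}
Let $m=\max|M(x,y)|$. We may assume $m\ge1$. Put $t=(r/m)^{1/6}\ge1$. We will find a subset of relative size at least $e^{-(2C_0+10)r/t}$ on which all entries are at most $m/2$ in absolute value. Repeating this step ends with the zero matrix, because the entries are integers. The successive values of $r/t$ are at most $2^{-j/6}\epsilon^{1/6}r$ for $j=0,1,\dots$, and summing them proves the lemma.

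\emph{Step 1: a Euclidean factorization.} Write $M(x,y)=m\ip{a_x}{b_y}$, where the vectors $a_x$ span a space of dimension $\operatorname{rank}M$ that also contains the $b_y$. The convex hull $K$ of the points $\pm a_x$ is a symmetric convex body, and every $b_y$ lies in $K^\circ$. We may apply an invertible linear map to the $a_x$ and its inverse transpose to the $b_y$. So we may assume that $K$ is as in Theorem~\ref{thm:pisier}.

By pigeonhole, there is $A_1\subseteq A$ with $|A_1|\ge e^{-2C_0r/t}|A|$ such that each of $\{a_x:x\in A_1\}$ and $\{b_x:x\in A_1\}$ lies in a ball of radius $t$. Fix $o\in A_1$, and put $a'_x=a_x-a_o$ and $b'_x=b_x-b_o$. These vectors have norm at most $2t$ for $x\in A_1$. Choose $A_2\subseteq A_1$ with $|A_2|\ge|A_1|/(2m+1)$ on which $M(x,o)$ is constant. Since $M(o,o)=0$,
\begin{equation}\label{eq:fact}
M(x,y)=m\ip{a'_x}{b'_y}+M(x,o)+M(o,y).
\end{equation}
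For $x\in A_2$, only the first term on the right depends on $x$.

\emph{Step 2: a concentrated reweighting.} Let $\mu_0$ be uniform on $A_2$, and put $\sigma=r/t^3$. The function
\[
f(\xi)=\log\E_{\mu_0}e^{\ip{\xi}{a'_x}}-\frac{|\xi|^2}{2\sigma}
\]
tends to $-\infty$ as $|\xi|\to\infty$, so it has a global maximizer $\xi_*$. Let $\mu$ be the distribution proportional to $\mu_0(x)e^{\ip{\xi_*}{a'_x}}$, and put $p=\E_\mu a'_x$. Stationarity gives $\xi_*=\sigma p$. Hence $|\xi_*|\le2t\sigma$, and
\begin{equation}\label{eq:dens}
\mu(x)\le e^{8t^2\sigma}\mu_0(x)=e^{8r/t}\mu_0(x).
\end{equation}
The inequality $f(\xi_*+\xi)\le f(\xi_*)$ says that
\[
\E_\mu e^{\ip{\xi}{a'_x-p}}\le e^{|\xi|^2/(2\sigma)}\qquad\text{for all }\xi .
\]
For $y\in A_2$, put $c_y=\E_{x\sim\mu}M(x,y)$ and $B_y=\{x\in A_2:|M(x,y)-c_y|>m/4\}$. By~\eqref{eq:fact} and the Chernoff bound,
\[
\mu(B_y)\le2\exp\Big(-\frac{\sigma}{128t^2}\Big)=2e^{-mt/128}.
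\]

\emph{Step 3: few of the sets $B_y$ cover all of them.} The entry $M(x,y)$ takes at most $2m+1$ values and is linear in $a_x$. By interpolation, the indicator of $B_y$ is a polynomial of degree at most $2m$ in the coordinates of $a_x$. So these indicators span a space of dimension at most
\[
\binom{r+2m}{2m}\le\Big(\frac{er}{m}\Big)^{2m}=(et^6)^{2m}.
\]
Choose a basis from among them. Wherever all the basis functions vanish, every indicator vanishes. Hence
\[
\mu\Big(\bigcup_{y\in A_2}B_y\Big)\le2\big(e^2t^{12}e^{-t/128}\big)^m\le\frac12 ,
\]
provided that $\epsilon_0$ is small enough, since $t\ge\epsilon_0^{-1/6}$ and $m\ge1$.

Let $A_3=A_2\setminus\bigcup_yB_y$. For $x,y\in A_3$, both $M(x,y)$ and $M(y,y)=0$ are within $m/4$ of $c_y$. So $|M(x,y)|\le m/2$. By~\eqref{eq:dens}, $|A_3|\ge\frac12e^{-8r/t}|A_2|$. Finally $2(2m+1)\le e^{2m}\le e^{2r/t}$, so $A_3$ has the required size.
\end{proof}

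\subsection{The rigidity theorem}

\begin{theorem}[Rigidity]\label{thm:rigid}
For each odd hole or odd antihole $G$ there is a number $\vartheta_*(G)<\vartheta(G)$ with the following property. Let $S\in\Sym$ satisfy $u^\top Su\ge0$. If $A\subseteq\X^n$ is a $G$-code and $S_n(x,y)<0$ for all distinct $x,y\in A$, then $|A|\le\vartheta_*(G)^n$.
\end{theorem}

\begin{proof}
Write $\vartheta=\vartheta(G)$. Call a sequence $(n_k,A_k,S^k)$ \emph{bad} if
\begin{itemize}
\item $n_k\to\infty$ and $\log|A_k|=n_k\log\vartheta-o(n_k)$;
\item $A_k\subseteq\X^{n_k}$ is a $G$-code whose words all have one type $P_k$;
\item $S^k\in\Sym$, $u^\top S^ku\ge0$, and $S^k_{n_k}(x,y)<0$ for all distinct $x,y\in A_k$.
\end{itemize}
If the theorem fails, a bad sequence exists. Indeed, take counterexamples whose rates tend to $\vartheta$, replace them by Cartesian powers so that the lengths tend to infinity, and keep the most frequent type in each. A bad sequence stays bad if we pass to a subsequence, or to subsets of relative size $e^{-o(n_k)}$.

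Say that a subspace $V\subseteq\Sym$ \emph{vanishes} on a sequence if $F_{n_k}(x,y)=0$ for all $F\in V$, all $k$ and all $x,y\in A_k$. Choose a bad sequence and a subspace $V$ vanishing on it, with $\dim V$ as large as possible. We will enlarge $V$. From now on we write $n=n_k$, and $\mu$ is the uniform distribution on $A_k$.

\emph{Step 1: a limit direction outside $V$.} Put $N=qn$ and $v(x)=(e_{x_i}-u)_{i\le n}\in\R^N$, where $e_a$ denotes a standard basis vector of $\R^q$. Since $D(\nu\|\mu)=\log|A_k|-H(\nu)$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:stable}
|\E_\nu v|^2=\sum_i|\nu_i-u|^2\le L\,D(\nu\|\mu)+o(n),
\end{equation}
uniformly over distributions $\nu$ on $A_k$. Taking $\nu=\mu$ shows that $P_k=\frac1n\sum_i\mu_i\to u$. It also shows that, for $F\in V$,
\[
0=\frac1n\,\E_{\mu\otimes\mu}F_n=\frac1n\sum_i\mu_i^\top F\mu_i\ \longrightarrow\ u^\top Fu .
\]
So subtracting an element of $V$ from $S^k$ changes neither $u^\top S^ku$ nor the values of $S^k_n$ on $A_k\times A_k$. We may therefore assume that $S^k$ is orthogonal to $V$.

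For large $k$ we have $|A_k|\ge2$, so $S^k\ne0$. Rescale $S^k$ so that its largest entry in absolute value is $1$. Along a subsequence, $S^k$ converges to some $S\in\Sym$. This limit is nonzero and orthogonal to $V$.

\emph{Step 2: $S_n$ is small on half of the code.} For $x\in A_k$, let $y(x)\in A_k$ minimize $S^k_n(y,x)$, and put $w(x)=(S^ke_{y(x)_i})_{i\le n}$. Then $|v|,|w|\le\sqrt N$, and
\[
\ip{w(x)}{v(x')}=S^k_n(y(x),x')-n\kappa_k,\qquad \kappa_k=P_k^\top S^ku .
\]
Since $P_k\to u$ and $u^\top S^ku\ge0$, we have $\kappa_k\ge-o(1)$. Also $S^k_n\le0$ on $A_k\times A_k$. So these inner products are bounded above by $o(n)$. With~\eqref{eq:stable}, this shows that for each $\eta>0$ the hypotheses of Lemma~\ref{lem:refl} hold for all large $k$. Hence
\[
\E_{x\sim\mu}\,S^k_n(y(x),x)\ \ge\ n\kappa_k-o(n)\ \ge\ -o(n).
\]
The quantity being averaged is nonpositive. By Markov's inequality, it is at least $-o(n)$ for at least half of the words $x$. Replace $A_k$ by the set of these words. By the choice of $y(x)$, now $\max|S^k_n|=o(n)$ on $A_k\times A_k$. Since $S^k\to S$,
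\begin{equation}\label{eq:small}
\max_{x,y\in A_k}|S_n(x,y)|=o(n).
\end{equation}

\emph{Step 3: $S_n$ vanishes on a large subcode.} Fix $\epsilon\in(0,\epsilon_0]$. Let $\mathcal F$ be the set of integer $q\times q$ matrices that are entrywise within $\epsilon$ of some real multiple of $S$. These matrices have zero diagonal. By Dirichlet's approximation theorem, there are integers $j\ge1$ for which $jS$ is arbitrarily close to an integer matrix. Dividing by $j$ shows that $S$ lies in the closure of the real span of $\mathcal F$, and hence in the span itself. So $S$ is a real linear combination of some $F^1,\dots,F^s\in\mathcal F$, with $s\le q^2$.

Consider the integer matrix $(F^l_n(x,y))_{x,y\in A_k}$. It has zero diagonal and rank at most $qn$. By~\eqref{eq:small}, its entries are at most $\epsilon n+o(n)\le\epsilon qn$ in absolute value once $k$ is large. Apply Lemma~\ref{lem:zero} with $r=qn$, for $l=1,\dots,s$ in turn. We obtain a subset of $A_k$ of relative size at least $\exp(-Cq^3\epsilon^{1/6}n)$ on which every $F^l_n$ vanishes. Then $S_n$ vanishes there too.

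This holds for each $\epsilon$ and all sufficiently large $k$. Letting $\epsilon\to0$ along a subsequence of $k$ yields a bad sequence on which $V+\R S$ vanishes. This contradicts the choice of $V$.
\end{proof}

By separation of convex sets, Theorem~\ref{thm:rigid} can be restated as follows. Every $G$-code with more than $\vartheta_*(G)^n$ words carries a distribution on pairs of distinct codewords under which all unordered pairs of distinct symbols occur in \emph{exactly} the same expected number of coordinates.

\section{Comparison of the two orders of commitment}\label{sec:main}

\subsection{Characterization of perfect utilities}

We first apply rigidity to the two games. On an odd hole or antihole, the sign of the total utility identifies a leader who must stay away from the Lov\'asz number.

\begin{proposition}[Gap on odd holes and antiholes]\label{prop:hole}
Suppose that the swap graph $G$ of $\ut$ is an odd hole or an odd antihole. Then $\Xi(\ut)\le\vartheta(G)\le\Inf(\ut)$. Moreover:
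\begin{enumerate}
\item if $\sum_{a,b}\ut(a,b)\ge0$, then $\Xi(\ut)\le\vartheta_*(G)<\vartheta(G)$;
\item if $\sum_{a,b}\ut(a,b)<0$, then $\Inf(\ut)\ge q/\vartheta_*(\Gc)>\vartheta(G)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $S=\ut+\ut^\top\in\Sym$. Distinct words of a truthful set have $S_n(x,y)<0$, so $S(x_i,y_i)<0$ in some coordinate. Thus a truthful set is a $G$-code. Distinct words of a poolable set have $S_n(x,y)\ge0$, so $S(x_i,y_i)\ge0$ in some coordinate where they differ. Thus a poolable set is a $\Gc$-code. Lemma~\ref{lem:stab} now gives $\Xi_n\le\vartheta(G)^n$ and $\Inf_n\ge q^n/\vartheta(\Gc)^n=\vartheta(G)^n$.

Part 1 is Theorem~\ref{thm:rigid} applied to $G$ and $S$. For part 2, choose $c>0$ so small that $S'=-S-c(J-I)$ satisfies $u^\top S'u\ge0$. Distinct words of a poolable set have $S'_n(x,y)\le-c<0$. By Theorem~\ref{thm:rigid} applied to $\Gc$ and $S'$, a poolable set has at most $\vartheta_*(\Gc)^n$ words.
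\end{proof}

\begin{theorem}[Perfect utilities]\label{thm:main}
For every $q$ there are constants $\varepsilon_q>0$ and $d_q$ such that the following are equivalent for every real utility $\ut$ on $q$ symbols.
\begin{enumerate}
\item $\ut$ is perfect.
\item $\Inf(\ut_Y)<(1+\varepsilon_q)\,\Xi(\ut_Y)$ for every nonempty $Y\subseteq\X$.
\item The swap graph $G$ is perfect, every cycle in an independent set of $G$ has negative gain, and every cycle in a clique of $G$ has nonnegative gain.
\item $\Inf[T]\le(n+1)^{d_q}\,\Xi[T]$ for every $n$ and every type class $T\subseteq\X^n$.
\end{enumerate}
When these conditions hold, $\Xi(\ut)=\Inf(\ut)=\alpha(G)$.
\end{theorem}

\begin{proof}
Let $1+\varepsilon_q$ be the minimum of $1+1/q$ and the finitely many ratios $\vartheta(G')/\vartheta_*(G')$, where $G'$ is an odd hole or antihole on at most $q$ vertices. Clearly 1 implies 2.

\emph{2 implies 3.} If (P2) or (P3) fails, Proposition~\ref{prop:cyc} gives a sub-alphabet on which $\Inf/\Xi=k/(k-1)>1+1/q$. If (P1) fails, Theorem~\ref{thm:spgt} gives a set $Y$ that induces an odd hole or antihole $G'$ in $G$. This is the swap graph of $\ut_Y$. By Proposition~\ref{prop:hole}, the ratio $\Inf(\ut_Y)/\Xi(\ut_Y)$ is at least $\vartheta(G')/\vartheta_*(G')$ or at least $\vartheta(\overline{G'})/\vartheta_*(\overline{G'})$. Each case contradicts 2.

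\emph{3 implies 4.} This follows from Proposition~\ref{prop:suff}, which also gives the value $\alpha(G)$.

\emph{4 implies 1.} The set $Y^n$ is a union of at most $(n+1)^q$ type classes. Hence $\Inf[Y^n]\le(n+1)^{q+d_q}\,\Xi[Y^n]$. Take $n$th roots.
\end{proof}

The constant $\varepsilon_q$ must depend on $q$. For $q\ge3$, let $\ut(a+1,a)=0$ on $\Z_q$, and let all other off-diagonal entries be $-1$. Every proper restriction of $\ut$ is perfect, and $\Inf(\ut)/\Xi(\ut)=q/(q-1)$ by Proposition~\ref{prop:cyc}.

\subsection{Examples}

\begin{example}[All ternary utilities]
Let $q=3$. If $G$ has one or two edges, its cliques and independent sets have at most two symbols, so (P1)--(P3) hold. Otherwise only the two cycles of length three need to be checked. Propositions~\ref{prop:suff} and~\ref{prop:cyc} give the complete list.
\begin{center}
\begin{tabular}{clcc}
\hline
Edges of $G$ & Gains of the two $3$-cycles & $\Xi(\ut)$ & $\Inf(\ut)$\\
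\hline
$0$ & both negative & $3$ & $3$\\
$0$ & at least one nonnegative & $2$ & $3$\\
$1$ or $2$ & arbitrary & $2$ & $2$\\
$3$ & at least one negative & $1$ & $3/2$\\
$3$ & both nonnegative & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
Consider the utility
\[
\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}
\]
from~\cite{DK22}. At blocklength one, every equilibrium reveals all three symbols despite the conflict of interest. Its swap graph is complete and the cycle $(0,1,2)$ has gain $-3$. So full revelation does not survive block coding: the informativeness per symbol falls from $3$ to $3/2$.
\end{example}

\begin{example}[Senders with an ideal point]
Let $f:\X\to\R$ be arbitrary. Suppose that, before normalization, the utility is $\phi(y,f(x))$ with $\phi$ strictly supermodular. This includes the quadratic loss $-(y-f(x))^2$.

Symbols $a<b$ are nonadjacent in $G$ exactly when $f(a)<f(b)$. So $G$ is the incomparability graph of a partial order, and is perfect. On an independent set $f$ is strictly increasing. By the rearrangement inequality, the identity is then the unique permutation $\pi$ of that set maximizing $\sum_a\phi(\pi(a),f(a))$, which gives (P2). On a clique $f$ is nonincreasing, so the identity minimizes this sum, which gives (P3).

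Every such utility is therefore perfect. Under either order of commitment, the rate is the length of a longest strictly increasing subsequence of $f(0),\dots,f(q-1)$.
\end{example}

\begin{example}[The pentagon]
On $\Z_5$, let $\ut(y,x)=a$ if $y-x=\pm1$ and $\ut(y,x)=-b$ if $y-x=\pm2$, where $a\ge0$ and $b>0$. The swap graph is $C_5$, and the entries of $\ut$ sum to $10(a-b)$. Any two distinct words of Shannon's code $\{(z,2z):z\in\Z_5\}$ have block utility $a-b$. If $a<b$, this code is truthful. If $a\ge b$, its five cosets are poolable. With Proposition~\ref{prop:hole}, we obtain an absolute constant $c>0$ such that
\[
\begin{aligned}
&\Xi(\ut)=\sqrt5 &&\text{and}\quad \Inf(\ut)\ge\sqrt5+c &&\text{if }a<b,\\
&\Xi(\ut)\le\sqrt5-c &&\text{and}\quad \Inf(\ut)=\sqrt5 &&\text{if }a\ge b .
\end{aligned}
\]
Exactly one of the two rates equals the Lov\'asz number, and both jump at $a=b$. At that point the block utility vanishes identically on all powers of Shannon's code. So the strict inequality $S_n(x,y)<0$ in Theorem~\ref{thm:rigid} cannot be weakened.
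\end{example}

\subsection{Recognizing perfect utilities}

\begin{proposition}[Complexity of the test]
For rational utilities, deciding perfection is coNP-complete. For symmetric rational utilities it can be done in polynomial time.
\end{proposition}

\begin{proof}
If $\ut$ is symmetric, it is negative on non-edges of $G$ and nonnegative on edges. So (P2) and (P3) hold, and (P1) can be tested in polynomial time~\cite{CCLSV}.

In general, an odd hole, an odd antihole or an offending cycle certifies imperfection. For hardness, take a CNF formula with at least three clauses, and order the clauses cyclically. The symbols are the occurrences of literals. For $x\ne y$, put $\ut(y,x)=0$ if the two literals are complementary, or if $y$ lies in the clause after that of $x$. Put $\ut(y,x)=-1$ otherwise.

The edges of $G$ are exactly the complementary pairs. So $G$ is bipartite, and (P1) and (P3) hold. A cycle of nonnegative gain in an independent set must advance by one clause at each step. It therefore visits every clause and contains no complementary pair, so the formula is satisfiable. Conversely, one true literal from each clause forms such a cycle. Hence $\ut$ is perfect exactly when the formula is unsatisfiable.
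\end{proof}

\section{Conclusion}\label{sec:conc}

We have characterized the utilities for which signalling and screening reveal information at the same rate on every sub-alphabet. There are four obstructions: odd holes, odd antiholes, cycles of nonnegative gain in an independent set, and cycles of negative gain in a clique. When none is present, the order of commitment changes the number of recovered blocks by at most a polynomial factor. When one is present, the receiver gains an exponential factor by following on some sub-alphabet, at a rate bounded below in terms of $q$ alone.

Two questions are left open. The theorem does not decide when the rates agree on the full alphabet only, which can happen for an imperfect utility. Also, the proof of Theorem~\ref{thm:rigid} uses compactness, and we do not know the best value of the gap even for the pentagon.

\end{document}
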